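# Generalized Benders Decomposition with Reweighted Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geoffrion proved that generalized Benders decomposition reaches any positive tolerance in finitely many steps. His hypotheses include compactness of the set $Y$ of complicating variables, continuity of the data, and feasibility of all the concave subproblems with bounded multipliers. The number of steps can nevertheless be exponential in the dimension of $Y$ when two well-chosen cuts would suffice.

In this paper, each iteration adds further Lagrangian cuts, selected by reweighting a measure on the multipliers. The subproblems are concave programs with $m$ constraints and uniformly bounded data on a compact convex set. Suppose that some $\kappa$ normalized cuts, unknown to the procedure, remove with margin $\gamma\le1$ every possible trial point that fails the stopping test. Such cuts exist under Geoffrion's hypotheses. A deterministic rule then stops after at most $7\kappa m\log_2(2/\gamma)$ master problems. This holds for any set $Y$ on which the master problems are solvable, with no continuity in the complicating variables. For fixed $m$, the number of cuts is polynomial in the number of iterations. For compact $Y$ and continuous data, a randomized rule gives an explicit tradeoff between expected iterations and cuts per iteration. On a family of examples, no rule that sees only the subproblems already visited improves this tradeoff by more than a factor $O(\log m)$. Our bound on the work of drawing the cuts is polynomial for fixed $m$, but exponential in $m$.

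## 1. Introduction

We consider the problem

$$\underset{x,y}{\text{maximize}}\ f(x,y)\quad\text{subject to}\quad G(x,y)\ge0,\quad x\in X,\quad y\in Y,\tag{1}$$

where $G$ has $m\ge1$ components. Fixing $y$ leaves a concave program in $x$, called the *subproblem*. Let $v(y)$ be its optimal value, with $v(y)=-\infty$ if it is infeasible, and let $v^*$ be the optimal value of (1). Every multiplier vector $u\ge0$ supplies a majorant of $v$,

$$L^*(y;u)=\sup_{x\in X}\{f(x,y)+u\cdot G(x,y)\}.$$

Geoffrion (Ref. 1), extending Benders (Ref. 2), alternates between two steps. A *master problem* maximizes the least of the majorants found so far. The subproblem at the maximizer then contributes the majorant, or *cut*, belonging to its optimal multiplier vector. His Theorem 2.5 assumes that $X$ is compact and convex, that $Y$ is compact, and that $f$ and $G$ are continuous and are concave in $x$. It also assumes that all subproblems are feasible, with nonempty and locally uniformly bounded sets of optimal multipliers. The conclusion is that, for each $\epsilon>0$, the upper and lower bounds come within $\epsilon$ of each other after finitely many steps. We refer to these assumptions as *Geoffrion's hypotheses*.

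Two lines of later work bear on the number of steps. The first gives worst-case estimates. For Lipschitz data and $Y\subset R^n$, the covering arguments of Lan (Ref. 3) and of Zhang and Sun (Ref. 4) give order $\epsilon^{-n}$. Ref. 4 shows that this order is attained in its nonconvex class. Leclère (Ref. 5) treats the dependence on the horizon in multistage problems. Better estimates are available for other methods when the problem in $y$ is convex (Refs. 6–7), which is not assumed here. The second line seeks stronger cuts, such as Pareto-optimal, facet-defining, or deepest cuts, or cuts that exclude many points (Refs. 8–12). We know of no published bound for (1) in terms of the number of cuts that the given problem actually requires.

The main result of this paper is such a bound. Call a set of cuts *conclusive* if it removes every possible trial point at which the stopping test would fail; Section 2.1 gives the precise definition. Suppose that $\kappa$ cuts are conclusive with margin $\gamma$. We show the following.

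(a) A deterministic choice of additional cuts gives termination within $7\kappa m\log_2(2/\gamma)$ iterations, without knowledge of $\kappa$ or $\gamma$. The data must be bounded and the master problems solvable, but $Y$ need not be compact, convex, or finite-dimensional, and the data need not be continuous in $y$. Feasibility of the subproblems and existence of multipliers matter only as sufficient conditions for a conclusive set to exist.

(b) For compact $Y$ and continuous data, a randomized rule that is given $\gamma$ and adds $q$ cuts per iteration needs an expected number of iterations of order at most

$$\kappa\left[1+\frac{m\log(2/\gamma)+\log H}{\log(1+q/H)}\right].$$

Here $H$ is essentially the *logarithm* of the covering number in the worst-case estimates. Knowledge of $\gamma$ can be dispensed with at the price of a logarithmic factor more cuts.

(c) Among rules that see only the subproblems already visited, the estimate in (b) is sharp within a factor $O(\log m)$ over a range of parameters. In that range it is sharp within a constant when $q$ is large.

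The additional cuts are essential. Section 3.2 gives a problem with $\kappa=2$ on which the original procedure needs $2^n$ cuts.

Several ingredients are borrowed. Doubling the weight of a set missed by a net is due to Clarkson (Ref. 13) and to Brönnimann and Goodrich (Ref. 14); see Ref. 15 for infinite set systems. Rounding the increments of multiplicative weights is the standard approach to online set cover, which originates with Alon et al. (Ref. 16). The use of weak nets to pierce convex sets follows Alon and Kleitman (Ref. 17). The volume estimate by a homothetic copy is familiar from the center-of-gravity method (Ref. 6). Lower bounds of product form for abstract set systems appear in Refs. 16 and 18. They do not give (c) directly, since a decomposition procedure may take arbitrary convex combinations of cuts. Our contribution is the convergence theory for (1), the sampling method of Section 2.5, and the lower bound.

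Section 2 develops the procedure, and Section 3 gives two applications. Section 4 proves the lower bound and discusses the assumptions. The results used from convexity and probability are stated in an appendix. Throughout, $|\cdot|$ is the $\ell_1$-norm of a vector, and logarithms without a subscript are natural. The constants in $O_m(\cdot)$ depend only on $m$.

## 2. Reweighted Benders Decomposition

The development has five parts. Section 2.1 normalizes the cuts and defines conclusive sets. Section 2.2 describes the two rules, and Section 2.3 states the procedure. Convergence is proved in Section 2.4, and the work per iteration is estimated in Section 2.5.

### 2.1. Normalized Master Problem

Assumption (A) is in force throughout. Assumption (B) is used only where stated.

**Assumption (A).** $X$ is a nonempty compact convex subset of a Euclidean space, and $Y$ is any set. For each $y$, the functions $f(\cdot,y)$ and $G_i(\cdot,y)$ are concave and continuous. They are uniformly bounded, and are scaled so that $|f|\le1$ and $|G_i|\le1$. Problem (1) is feasible, and the master problems (3) below have optimal solutions.

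**Assumption (B).** $Y$ is a compact subset of $R^n$, and $f$ and $G$ are continuous on $X\times Y$.

Geoffrion's hypotheses imply both, after scaling.

As in Ref. 9, we treat optimality and feasibility cuts together. Put

$$Z=Y\times[-1,1],\qquad W=\{w=(w_0,w')\in R\times R^m:\ w\ge0,\ |w|=1\}.$$

The *depth* of $w\in W$ at $z=(y,t)$ is

$$d(z;w)=\min_{x\in X}\{w_0(t-f(x,y))-w'\cdot G(x,y)\}.\tag{2}$$

The *cut* $w$ is the constraint $d(z;w)\le0$. For $w_0>0$ it reads $t\le L^*(y;w'/w_0)$, and for $w_0=0$ it is a feasibility cut of Ref. 1. On $Z\times W$ we have $|d|\le2$. The depth is nondecreasing in $t$, and it is concave and 2-Lipschitz in $w$. Under (B) it is jointly continuous.

For a finite list $S\subset W$, the master problem is

$$\underset{(y,t)\in Z}{\text{maximize}}\ t\quad\text{subject to}\quad d(y,t;w)\le0,\quad w\in S.\tag{3}$$

By Theorem 5.1,

$$\max_{w\in W}d(y,t;w)=\min_{x\in X}\max\{t-f(x,y),-G_1(x,y),\dots,-G_m(x,y)\}.\tag{4}$$

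Thus $(y,t)$ satisfies all cuts iff $t\le v(y)$. In particular, every optimal solution of (3) has $t\ge v^*$.

Fix $\epsilon>0$ and define

$$P_\epsilon=\{(y,t)\in Z:\ t\ge v^*,\ t>v(y)+\epsilon\},\qquad P'_\epsilon=\{(y,t)\in Z:\ t>v^*+\epsilon\}.$$

A master solution outside $P_\epsilon$ passes Geoffrion's stopping test. One outside $P'_\epsilon$ gives an upper bound accurate to within $\epsilon$.

A nonempty finite set $S\subset W$ *excludes* $P\subset Z$ *with margin* $\gamma\in(0,1]$ if each $z\in P$ has $d(z;w)\ge\gamma$ for some $w\in S$. It is *conclusive* with margin $\gamma$ if it excludes $P_\epsilon$ with that margin.

**Lemma 2.1.** (*Existence of Conclusive Sets*). A conclusive set exists in each of the following cases.

(a) Every subproblem is feasible and has an optimal multiplier vector with $|u|\le U$. The margin can then be taken to be $\min\{1,\epsilon/[2(1+U)]\}$.

(b) Assumption (B) holds, and $v$ is lower semicontinuous, relative to $Y$, at each of its maximizers.

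**Proof.** (a) If $u$ is an optimal multiplier vector at $y$, then $L^*(y;u)=v(y)$. Hence $w=(1,u)/(1+|u|)$ satisfies

$$d(y,t;w)=[t-v(y)]/(1+|u|).\tag{5}$$

For $(y,t)\in P_\epsilon$, this is at least twice the stated margin $\gamma$. Since $d$ is 2-Lipschitz in $w$, any finite $(\gamma/2)$-net of $W$ is conclusive with margin $\gamma$.

(b) Let $(y,t)$ be a limit of points $(y^k,t^k)\in P_\epsilon$. If $t\le v(y)$, then $t=v(y)=v^*$, whereas $\limsup v(y^k)\le v^*-\epsilon$. This contradicts lower semicontinuity. By (4), the open sets $\{z:d(z;w)>0\}$ therefore cover the compact closure of $P_\epsilon$. Take a finite subcover. The maximum of the corresponding depths is continuous and positive on this closure, so it is bounded away from zero. ∎

Geoffrion's hypotheses fall under (a), because locally uniform bounds on a compact set are uniform. The sets produced by the lemma may be very large. Our estimates hold for every conclusive set, and hence for the most economical one.

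### 2.2. Choosing the Cuts

The idea is to favor cuts that would have removed many earlier trial points. With a *threshold* $\delta\in(0,1]$ we associate a finite measure $\mu$ on $W$, initially the uniform probability measure. Given a trial point $z$, form the compact convex set

$$C=\{w\in W:\ d(z;w)\ge\delta\},\tag{6}$$

and apply one of the following rules.

**Rule (D).** Double $\mu$ on $C$. Then add to the list a smallest set of cuts that meets every compact convex subset of $W$ whose new measure exceeds 1.

**Rule (R).** A positive integer $q$ is given. Choose a number $a$ with

$$1+\mu(C)\le a\le2+\mu(C).$$

Make $q$ independent draws and add the resulting cuts to the list. Then multiply $\mu$ on $C$ by $1+q/a$.

A *draw* returns either a point of $C$ or nothing. For every Borel set $A$, it must return a point of $A$ with probability at least $\mu(A\cap C)/a$. The simplest choice is to take $a=1+\mu(C)$ and to sample from $\mu$ conditioned on $C$, returning nothing if $\mu(C)=0$. The extra freedom is used in Section 2.5.

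### 2.3. Statement of the Procedure

We use either a single threshold, active from the start, or the *standard schedule*. In the latter, the threshold $2^{-j}$ becomes active at iteration $j$, for $j=1,2,4,8,\dots$. Each threshold has its own measure.

*Step (1).* Choose $\epsilon>0$ and one of the two rules. Put $S=\emptyset$ and $LBD=-\infty$.

*Step (2).* Find an optimal solution $z=(y,t)$ of (3). This is the *trial point*.

*Step (3).* Solve the subproblem at $y$, and replace $LBD$ by $\max\{LBD,v(y)\}$. If $LBD\ge t-\epsilon$, stop. Otherwise, add to $S$ any finite set of cuts desired, possibly none.

*Step (4).* Apply the chosen rule at $z$ for each active threshold. Return to Step (2).

An *iteration* is counted each time Step (2) is executed.

**Remark 2.1.** At termination, $LBD\ge v^*-\epsilon$. The subproblem that produced $LBD$ therefore supplies a feasible $\epsilon$-optimal solution of (1).

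**Remark 2.2.** The cut of Ref. 1 may be added at Step (3). The convergence proofs given there and the covering estimates then remain valid, since they are unaffected by further valid cuts.

**Remark 2.3.** Ties at Step (2) may be broken in any way, and the choice may depend on the entire past. Under Rule (R), we assume that all choices are measurable and do not anticipate future draws.

### 2.4. Theoretical Convergence

Under (B), let $\nu(\delta)$ be the least size of a set $Z'\subset Z$ such that each $z\in Z$ has some $z'\in Z'$ with

$$|d(z;w)-d(z';w)|\le\delta/3\quad\text{for all }w\in W.\tag{7}$$

This number is finite by uniform continuity. Put

$$H=H(\delta)=3+\log\nu(\delta),\qquad R(\delta)=1+\frac{2[m\log(4/\delta)+\log H]}{\log(1+q/H)}.\tag{8}$$

Both quantities are nonincreasing in $\delta$, and the procedure uses neither.

If $Y$ is finite, then $H=O(\log\#Y+\log(2/\delta))$. If $f$ and the $G_i$ are $L$-Lipschitz in $y$ and $Y$ has diameter $D$, a product of nets in $y$ and $t$ gives

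$$H=O\big(n\log(2+LD/\delta)+\log(2/\delta)\big).$$

The first theorem says that no cut, whether or not it is ever generated, is substantially violated by many trial points.

**Theorem 2.1.** (*Number of Violations*). Fix a threshold $\delta$, and let $z^1,z^2,\dots$ be the trial points at which the rule is applied for this threshold. For $w\in W$, let $\rho(w)$ be the number of indices $k$ with $d(z^k;w)\ge2\delta$.

(i) Under Rule (D), $\rho(w)\le1+m\log_2(4/\delta)$ for all $w$. The $k$th application adds $O_m(k^{m+1})$ cuts.

(ii) Under Rule (R) and Assumption (B), $\sup_w\rho(w)$ is bounded by a random variable whose expectation is at most $R(\delta)$.

**Proof.** Let $C_k$ be the set (6) for $z^k$, and let $\mu_k$ be the measure just before the $k$th application. For $w\in W$, put

$$W_w=(1-\delta/4)w+(\delta/4)W.$$

Then $W_w\subset W$ and $\mu_1(W_w)=(\delta/4)^m$. If $d(z^k;w)\ge2\delta$, concavity shows that the depth at $z^k$ of every member of $W_w$ is at least

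$$(1-\delta/4)2\delta-\delta/2\ge\delta.$$

Hence $W_w\subset C_k$.

Suppose that $\mu_k(C_k)\le\Gamma$ for all $k$, where $\Gamma\ge1$. Suppose also that each application multiplies the measure on $C_k$ by at least $F>1$. At the $p$th index counted by $\rho(w)$, we then have

$$(\delta/4)^mF^{p-1}\le\mu_k(W_w)\le\Gamma.$$

Consequently,

$$\rho(w)\le1+[m\log(4/\delta)+\log\Gamma]/\log F\quad\text{for all }w.\tag{9}$$

It remains to find $\Gamma$ and $F$ for each rule.

(i) Clearly $\mu_1(C_1)\le1$. For $k\ge2$, the point $z^k$ satisfies all listed cuts, so $C_k$ contains none of them. The preceding application of Rule (D) therefore ensures that $\mu_k(C_k)\le1$. Apply (9) with $\Gamma=1$ and $F=2$.

Each doubling adds mass at most 1, so $\mu_{k+1}(W)\le k+1$. Theorem 5.2, with $\alpha=1/(k+1)$, gives the stated number of cuts.

(ii) Take $Z'$ of size $\nu=\nu(\delta)$ as in (7). For $z'\in Z'$, put

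$$A(z')=\{w:\ d(z';w)\ge2\delta/3\}.$$

Let $I_k(z')$ equal 1 if no draw in the first $k$ applications fell in $A(z')$, and 0 otherwise. Define

$$M_k=\sum_{z'\in Z'}I_k(z')\exp\{\mu_{k+1}(A(z'))-\mu_1(A(z'))\},$$

and keep $M_k$ constant after termination. Thus $M_0=\nu$.

Condition on everything before the draws of the $k$th application, including $z^k$ and the number $a_k$ chosen there. For $A=A(z')$, put $\pi=\mu_k(A\cap C_k)/a_k$. The exponent belonging to $A$ increases by $q\pi$. All the draws miss $A$ with probability at most $(1-\pi)^q\le e^{-q\pi}$. Hence $(M_k)$ is a nonnegative supermartingale. By Theorem 5.5, the variable

$$\xi=\log(\sup_kM_k/\nu)\ge0$$

satisfies $\Pr(\xi>s)\le e^{-s}$ for $s\ge0$. In particular, $E\xi\le1$ and $E\xi^2\le2$.

Given $k$, choose $z'$ for $z^k$ as in (7). Then

$$C_k\subset A(z')\subset\{w:\ d(z^k;w)\ge\delta/3\}.$$

The last set contains no earlier draw, because $z^k$ satisfies all listed cuts. Thus $I_{k-1}(z')=1$, and

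$$\mu_k(C_k)\le\mu_k(A(z'))\le1+\log M_{k-1}\le H+\xi-2.$$

It follows that $a_k\le H+\xi$. We may therefore use (9) with $\Gamma=H+\xi$ and $F=1+q/(H+\xi)$.

Since $H\ge3$, concavity of the logarithm gives

$$\log\Gamma\le\log H+\xi/3,\qquad \log F\ge\frac{\log(1+q/H)}{1+\xi/3}.$$

Write $\beta=m\log(4/\delta)+\log H$, so that $\beta\ge1$. Then

$$\sup_w\rho(w)\le1+\frac{(1+\xi/3)(\beta+\xi/3)}{\log(1+q/H)}.$$

The numerator has expectation at most $4\beta/3+5/9\le2\beta$. ∎

**Theorem 2.2.** (*Finite $\epsilon$-Convergence Relative to a Conclusive Set*). Assume (A), and suppose that some $\kappa$ cuts are conclusive with margin $\gamma$. Let $N$ be the number of iterations.

(i) With Rule (D) and the standard schedule,

$$N\le7\kappa m\log_2(2/\gamma).$$

Step (4) adds $O_m(k^{m+1}\log 2k)$ cuts at iteration $k$.

(ii) Assume also (B). With Rule (R) and a single threshold $\delta\le\gamma/2$,

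$$EN\le1+\kappa R(\delta).$$

Step (4) adds at most $q$ cuts per iteration.

(iii) Assume also (B). With Rule (R) and the standard schedule,

$$EN\le2\log_2(2/\gamma)+\kappa R(\gamma^2/4).$$

Step (4) adds at most $q\log_2(2k)$ cuts at iteration $k$.

If the $\kappa$ cuts are only assumed to exclude $P'_\epsilon$ with margin $\gamma$, the same bounds hold for the number of iterations whose master value exceeds $v^*+\epsilon$.

**Proof.** Let $S^*$ be the conclusive set, and consider a threshold $\delta\le\gamma/2$. Every trial point that reaches Step (4) lies in $P_\epsilon$, so some member of $S^*$ has depth at least $2\delta$ there. The rule is therefore applied for this threshold at most $\sum_{w\in S^*}\rho(w)$ times. Adding the final iteration and using Theorem 2.1 proves (ii).

For the standard schedule, put $\lambda=\log_2(2/\gamma)\ge1$. Let $j$ be the least power of 2 with $j\ge\lambda$. Then $j\le2\lambda$, and $\delta=2^{-j}$ lies between $\gamma^2/4$ and $\gamma/2$. This threshold is inactive only during the first $j-1$ iterations. Hence

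$$N\le j+\sum_{w\in S^*}\rho(w).$$

Theorem 2.1 now gives (iii). It also gives (i), since

$$j+\kappa[1+m(j+2)]\le7\kappa m\lambda.$$

At most $\log_2(2k)$ thresholds are active at iteration $k$, which yields the counts of cuts.

For the last assertion, note that every trial point in $P'_\epsilon$ reaches Step (4). Apply the same argument, counting only those trial points. ∎

By Lemma 2.1, Theorem 2.2 applies to every problem covered by Theorem 2.5 of Ref. 1.

The last assertion also permits a comparison with other methods. Suppose that (B) holds and that some method, using any trial points and any multipliers, brings the master value below $v^*+\epsilon$ with $\kappa$ cuts. By compactness, those cuts exclude $P'_\epsilon$ with some positive margin $\gamma$. The present procedure then has at most $7\kappa m\log_2(2/\gamma)$ master values above $v^*+\epsilon$ under Rule (D).

### 2.5. Computational Considerations

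We make no claim about the cost of finding the sets in Rule (D). For Rule (R), a grid on $W$ would require about $\delta^{-m}$ evaluations of (2). The next theorem removes this dependence on $\delta$.

We use exact real arithmetic and uniform sampling from ellipsoids. An *evaluation* means solving the problem in (2) once, at a trial point already visited.

**Theorem 2.3.** (*Work per Application*). Let $0<\beta<1$. The $k$th application of Rule (R) for a given threshold can be carried out with

$$O_m\big(q^2k^{4m+3}\log(2/\beta)\big)$$

evaluations, except for a probability of at most $\beta$ that the chosen $a$ lies outside its prescribed interval.

**Proof.** Normalize volume in the affine hull of $W$ so that $\operatorname{vol}W=1$. On $W$, the density of $\mu_k$ is

$$g(w)=\prod_{j<k:\ w\in C_j}(1+q/a_j).$$

We have $g\le(1+q)^k$ and $\mu_k(W)\le kq$.

If $x$ attains the minimum in (2), then $(t-f(x,y),-G(x,y))$ is a supergradient of $d(z;\cdot)$. One evaluation therefore either confirms that $w\in C_j$ or separates $w$ from $C_j$.

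For each tuple $T\in\{1,\dots,k\}^{2m}$, put $K_T=\bigcap_{j\in T}C_j$. By Theorem 5.4, $O_m(k\log(1+q))$ evaluations produce an ellipsoid $E_T\supset K_T$ with

$$\operatorname{vol}E_T\le c_m\max\{\operatorname{vol}K_T,(1+q)^{-k}\}.$$

Let $p$ be the average of the uniform probability densities on these $k^{2m}$ ellipsoids.

Take $w\in C_k$. Let $K$ be the intersection of all the sets $C_j$, $j\le k$, that contain $w$. Since $g\ge g(w)$ on $K$, we have $g(w)\operatorname{vol}K\le kq$. Theorem 5.3 gives a tuple $T$ with $K\subset K_T$ and $\operatorname{vol}K_T\le c_m\operatorname{vol}K$. Hence $w\in E_T$ and $g(w)\operatorname{vol}E_T=O_m(kq)$. It follows that

$$g\le Bp\quad\text{on }C_k$$

for a known integer $B=O_m(qk^{2m+1})$.

Let a *trial* consist of sampling $w$ from $p$ and accepting it with probability $g(w)/[Bp(w)]$ if $w\in C_k$, and rejecting it otherwise. A trial costs at most $k$ evaluations. It succeeds with probability $\mu_k(C_k)/B$, and an accepted point has the law of $\mu_k$ conditioned on $C_k$.

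By Hoeffding's inequality, $O(B^2\log(2/\beta))$ trials estimate $\mu_k(C_k)$ to within $1/2$ with probability at least $1-\beta$. Take $a$ to be this estimate plus $3/2$.

For each draw, make $B$ fresh trials and return the first accepted point, if there is one. Write $\sigma=\mu_k(C_k)$. When $a$ lies in its interval, a point is returned with probability at least

$$1-e^{-\sigma}\ge\sigma/(1+\sigma)\ge\sigma/a.$$

This is what Rule (R) requires. Adding the costs of the ellipsoids, the estimate, and the $q$ draws gives the stated bound. ∎

Taking summable values of $\beta$ controls the probability of error over the whole run. As in Ref. 1, an algorithm for the master problem is presupposed. The added cuts have the same form as those considered there, so its Property (P) plays the same role.

## 3. Applications

### 3.1. Variable Factor Programming

The application studied in Ref. 1 is

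$$\text{maximize}\ \sum_{i=1}^ny_if_i(x^i)\quad\text{subject to}\quad\sum_{i=1}^ny_ix^i\le c,\quad y\in Y.$$

Here $c>0$ is an $m$-vector, and the $f_i$ are concave and continuous. We take each $x^i$ in a bounded box $[0,\bar x^i]$ and scale the data as in (A). We allow $Y$ to be a union of $s$ polytopes in the nonnegative orthant, as happens when there are alternative modes of operation.

Since $G(0,y)=c>0$, optimal multiplier vectors exist. The inequality $v(y)\ge f(0,y)+u\cdot c$ bounds their norms by $U=2/\min_jc_j$. For $y\ge0$,

$$d(y,t;w)=w_0t-w'\cdot c-\sum_iy_i\max_{x^i}\{w_0f_i(x^i)-w'\cdot x^i\},$$

which is affine in $y$.

Let $\epsilon\le1$. By (5), $\max_wd(y,v^*+\epsilon;w)\ge\epsilon/(1+U)$ for every $y\in Y$. Theorem 5.1 gives, for each polytope, a single cut that attains this depth on the whole polytope. Since $d$ is nondecreasing in $t$, these $s$ cuts exclude $P'_\epsilon$ with margin $\epsilon/(1+U)$.

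Under Rule (D) and the standard schedule, the master value therefore exceeds $v^*+\epsilon$ in at most

$$7sm\log_2[2(1+U)/\epsilon]$$

iterations. The upper bound converges geometrically, however ties are broken. The number $n$ of activities enters only through the scaling.

### 3.2. A Zero-One Program

Let $K=2n+2$, $Y=\{0,1\}^n$, and $X=[0,2]\times[-1,1]^n$. Before scaling, take $\epsilon=1$ and consider

$$\text{maximize}\ 2|y|-x_0\quad\text{subject to}\quad x_0+K\sum_{i=1}^nx_i\ge1,\quad x_i\le y_i,\quad x_i\le1-y_i\quad(1\le i\le n).$$

Every subproblem is strictly feasible, so Geoffrion's hypotheses hold. We have $v(y)=2|y|-1$ and $v^*=2n-1$.

At any $\bar y\in Y$, the optimal point $(1,0,\dots,0)$ is interior to $X$. Stationarity and complementarity determine the multipliers uniquely. The first constraint has multiplier 1. In each remaining pair, the active constraint has multiplier $K$ and the other has multiplier 0. The resulting cut is

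$$t\le v(y)+K|y-\bar y|.$$

For $y\ne\bar y$, its right side is at least $v^*+2$. A procedure that uses only optimal multipliers at points of $Y$ must therefore generate all $2^n$ cuts, however it selects its trial points.

Yet two cuts are conclusive. The cut with $u=0$ is $t\le2|y|$. It is violated by at least 1 when $t\ge v^*$ and $y\ne(1,\dots,1)$. The optimal cut at $(1,\dots,1)$ removes the rest of $P_\epsilon$. After division of the data and of $\epsilon$ by $M=nK+1$, the margin is at least $\gamma=1/[M(M+1)]$.

Here $m=2n+1$ and $H(\gamma/2)=O(n)$. By Theorem 2.2(ii), the expected number of iterations is $O(n^2\log 2n)$ with $q=1$, and $O(n\log 2n)$ with $q=n$.

## 4. Discussion

We first show that the tradeoff (8) is nearly the best possible. We then examine the role of conclusive sets and of the number $m$.

### 4.1. Sharpness of Theorem 2.2

Call a rule for choosing cuts *local* if it starts from the empty list and its choices after iteration $k$ are measurable functions of the following information:

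- its own random variables;
- the first $k$ trial points;
- the functions $f(\cdot,y)$ and $G(\cdot,y)$ at those points.

No limit is placed on its computations. Rules (D) and (R) are local.

**Theorem 4.1.** (*Lower Bound*). Let $\kappa,q,\ell,h,r$ be positive integers with $h\le r$. Put $b=r\ell$, and assume that $32q\kappa b\le2^{b/4}$. Put

$$m=2r+2,\qquad\gamma=2^{-\ell}(6b)^{-5},\qquad\epsilon=2\gamma.$$

For every local rule that adds at most $q$ cuts per iteration, there are a problem (1) with linear subproblems and an ordering of $Y$ with the following properties.

(a) Geoffrion's hypotheses hold, and $\log\#Y\le\log\kappa+O(h\log b)$.

(b) Some $2\kappa$ cuts are conclusive with margin $\gamma$.

(c) If ties in (3) are broken by the ordering, the expected number of iterations with master value above $v^*+\epsilon$ is at least

$$\frac{\kappa b}{384\log_2(1+q/h)}.$$

**Proof.** We construct a random problem and prove (c) on average. Some realization then has all three properties.

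*Candidates.* Put $\eta=1/(24rhb)$. Let $\mathcal A$ be the set of affine functions

$$\alpha(\zeta)=\alpha_0+\sum_{p=1}^h\alpha_p\zeta_p$$

whose coefficients are integer multiples of $\eta/h$, with $|\alpha_0|\le h$ and $\max_{p\ge1}|\alpha_p|=1$. Then $\log\#\mathcal A=O(h\log b)$.

Given at most $h$ points of $[0,1]^r$, some $\alpha\in\mathcal A$ has absolute value at most $\eta$ at all of them. To see this, assume that there is at least one point. A nonzero affine function of the first $h$ coordinates vanishes at all the points, and it cannot be constant. Normalize its largest linear coefficient to absolute value 1. Its constant term is then at most $h$ in absolute value. Rounding the coefficients changes its values on the cube by at most $(h+1)\eta/(2h)\le\eta$.

Choose $s_1,\dots,s_\kappa$ independently and uniformly in $[0,1)^r$. Halve this cube repeatedly, taking the coordinates in cyclic order. Let $Q_{ij}$ be the half-open box that contains $s_i$ after $j$ halvings.

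A *candidate* is a triple $y=(i,j,\alpha)$ with $1\le i\le\kappa$, $0\le j\le b$, and $\alpha\in\mathcal A$. We call $i$ its *group* and $j$ its *level*. Let $\zeta(\cdot)$ be the coordinatewise increasing affine map of $Q_{ij}$ onto $[0,1)^r$. For each sign, let $g_1^\pm,\dots,g_{2r+1}^\pm$ be the affine functions

$$\zeta_p,\quad1-\zeta_p\quad(1\le p\le r),\qquad\pm\alpha(\zeta)-\eta.$$

Write $\hat g_p^\pm\in R^{r+1}$ for their coefficient vectors, with the constant term first. The sides of $Q_{ij}$ are at least $2^{-\ell}$, so all these coefficients are at most $3h2^\ell$ in absolute value.

Call the candidate *admissible* if $\min_pg_p^\pm(s_i)\ge\eta$ for one of the two signs. Given $Q_{ij}$, the point $\zeta(s_i)$ is uniform in the cube. Admissibility fails only if a coordinate is within $\eta$ of 0 or 1, or if $|\alpha(\zeta(s_i))|<2\eta$. Therefore,

$$\Pr\{(i,j,\alpha)\text{ is inadmissible}\mid Q_{ij}\}\le(2r+4)\eta\le1/(4hb).\tag{10}$$

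*The problem.* Let $Y$ consist of the admissible candidates and one further point $y^*$. Order the candidates lexicographically, and put $y^*$ last. Represent these objects as zero-one vectors by a code that does not depend on the $s_i$.

Let $x=(x^+,x^-,e)$, where $x^\pm$ are probability vectors of length $2r+1$ and $0\le e\le1/2$. Put $c_0=2^{-\ell}/(12h)$. For a candidate $y$, define $f$ and the two blocks of $G$ by

$$f=1-e,\qquad G^\pm=e\mathbf 1-c_0\sum_px_p^\pm\hat g_p^\pm.$$

For $y^*$, put $f=1-4\gamma-e$ and $G=e\mathbf 1$. The data are bounded by 1, and $e=1/2$ gives strict feasibility. Since $Y$ is finite, (a) follows.

Write $w'=(w^+,w^-)$. For a candidate $y$,

$$d(y,t;w)=w_0(t-1)-\tfrac12\max\{|w'|-w_0,0\}+c_0\min_p\hat g_p^+\cdot w^++c_0\min_p\hat g_p^-\cdot w^-.\tag{11}$$

For each $i$ and each sign, take the cut with $w_0=1/2$, with that block equal to $(1,s_i)/[2(1+|s_i|)]$, and with the other block zero. If $y$ is admissible and belongs to group $i$, one of these two cuts satisfies

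$$d(y,t;w)\ge\frac{t-1}2+\frac{c_0\eta}{2(r+1)}\ge\frac{t-1}2+4\gamma.$$

Hence $v(y)\le1-8\gamma$, and $v^*=v(y^*)=1-4\gamma$. The displayed depth is at least $2\gamma$ when $t\ge v^*$. At $y^*$, each of these cuts has depth $(t-v^*)/2$, which exceeds $\gamma$ on $P_\epsilon$. This proves (b).

*Survival of candidates.* Say that $y$ *survives* if $(y,1)$ satisfies all listed cuts. As long as an admissible candidate survives, the master returns the first one, with value $1>v^*+\epsilon$.

Each block $(\theta,\omega)\in R\times R^r$ of a listed cut with $\theta>0$ defines a *mark* $\omega/\theta\in R^r$. One iteration creates at most $2q$ marks.

Suppose that a cut removes $(y,1)$, where $y=(i,j,\alpha)$. By (11), one of its blocks $(\theta,\omega)$ has positive scalar product with all the corresponding vectors $\hat g_p^\pm$. Adding the inequalities for $\zeta_1$ and $1-\zeta_1$ gives $\theta>0$. The mark of this block then lies in $Q_{ij}$ and satisfies $|\alpha(\zeta)|>\eta$. By the property of $\mathcal A$ established above, we obtain:

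> (∗) If $j\le b$ and $Q_{ij}$ contains at most $h$ marks, some candidate of group $i$ and level $j$ survives, though it may be inadmissible.

*Reduction to one group.* Put

$$\Lambda=5+\log_2(1+q/h),\qquad\tau=1+\lfloor h/(4q)\rfloor,\qquad p^*=\lceil b/(4\Lambda)\rceil,\qquad N_0=\tau p^*.$$

Then

$$\frac b{96\log_2(1+q/h)}\le N_0\le hb.\tag{12}$$

For the first inequality with $q\le h$, use $\tau\ge h/(4q)$, $\Lambda\le6$, and $\log_2(1+q/h)\ge q/h$. With $q\ge h$, use $\Lambda\le6\log_2(1+q/h)$. The second inequality follows from $\tau\le h$ and $p^*\le b$.

Let $N'$ count the iterations that return a candidate with $t=1$. Let $\mathcal E_i$ be the event that either at least $\kappa N_0$ of these belong to groups before $i$, or at least $N_0$ belong to group $i$. Then $N'$ is at least $N_0$ times the number of events $\mathcal E_i$ that occur. By (12), it suffices to prove $\Pr(\mathcal E_i)\ge1/4$.

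Fix $i$. Condition on the random variables of the rule and on all the points $s_{i'}$ with $i'\ne i$. Because the rule is local, the run does not depend on $s_i$ while an admissible candidate of an earlier group survives. We may assume that this part of the run has fewer than $\kappa N_0$ iterations, since otherwise $\mathcal E_i$ holds.

Continue from there with an *auxiliary run*. In it, the rule is shown the first surviving candidate of group $i$, admissible or not, with $t=1$, until none survives. If the rule is undefined on such a history, let it add no cuts. The true run agrees with the auxiliary run as long as the latter shows admissible candidates.

The levels shown are nondecreasing, and $Q_{ij}$ determines the data of all candidates of group $i$ with level at most $j$. By induction on the iterations, $Q_{ij}$ determines the auxiliary run for as long as a candidate of level at most $j$ survives. In particular, it determines whether $(i,j,\alpha)$ is shown at a given iteration.

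By (10), each iteration therefore shows an inadmissible candidate with probability at most $1/(4hb)$. By (12), the probability that this happens within the first $N_0$ iterations is at most $1/4$. It remains to show that the auxiliary run lasts at least $N_0$ iterations with probability at least $1/2$.

*Length of the auxiliary run.* Suppose that $Q_{ij}$ is given, together with a fixed collection of at most $\chi h/2$ marks in it, where $\chi\ge1$. Each mark lies in $Q_{i,j+k}$ with probability $2^{-k}$. By Markov's inequality, the expected number of further halvings needed to leave at most $h/2$ marks is at most

$$\sum_{k\ge0}\min\{1,\chi2^{-k}\}\le3+\log_2\chi.\tag{13}$$

Let $J_1$ be the least $j$ for which $Q_{ij}$ contains at most $h/2$ of the marks present at the start of the auxiliary run. There are at most $2q\kappa hb$ such marks. Thus (13) gives

$$EJ_1\le\log_2(32q\kappa b)\le b/4.$$

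If $J_p>b$, put $J_{p+1}=J_p$. If $J_p\le b$, let phase $p$ consist of the next $\tau$ iterations. Before each of them, $Q_{iJ_p}$ contains at most $h/2+2q(\tau-1)\le h$ marks. By (∗), all $\tau$ iterations take place and show levels at most $J_p$. At the end of the phase, this box contains at most $h+2q$ marks. Let $J_{p+1}$ be the least $j\ge J_p$ for which $Q_{ij}$ contains at most $h/2$ of the marks then present.

Inductively, the event $\{J_p=j\}$ is determined by $Q_{ij}$. On that event, so are all marks created up to the end of phase $p$. We may therefore apply (13) conditionally, with $\chi=2+4q/h$, to obtain $E(J_{p+1}-J_p)\le\Lambda$. Hence

$$EJ_{p^*}\le b/4+(p^*-1)\Lambda\le b/2.$$

With probability at least $1/2$, we have $J_{p^*}\le b$. All $p^*$ phases then take place, and the auxiliary run lasts at least $N_0$ iterations. ∎

To compare the two bounds, restrict the parameters of Theorem 4.1 further by

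$$\log_2(r\kappa)\le\ell\le h.$$

Then $m\log(1/\gamma)$ has order $b$, and $H(\gamma/2)\le ch\log m$ for an absolute constant $c\ge1$. Use Rule (R) with threshold $\gamma/2$ and no cuts at Step (3). Since $\log(1+q)=O(b)$, Theorem 2.2(ii) gives

$$EN=O\left(\frac{\kappa b}{\log[1+q/(ch\log m)]}\right).$$

By concavity of the logarithm, this exceeds the lower bound by a factor $O(\log m)$ at most. If $q\ge h(\log m)^2$, then $q/(h\log m)\ge(q/h)^{1/2}$, and the two bounds agree within an absolute constant. We have not closed the logarithmic gap for small $q$.

### 4.2. Conclusive Sets and the Number of Constraints

The set $P_\epsilon$ cannot be replaced by $P'_\epsilon$ in the assertions about termination. Take $X=[-1,1]$, $Y=\{1/r,2/r,\dots,1\}$, $f\equiv1$, and

$$G(x,y)=\tfrac12\big((1-y)x-\eta_y,\ -yx-\eta_y\big).$$

Here $\eta_y=1/(2r)$, except that $\eta_{y^*}=0$ at one point $y^*$. Then $v^*=1$, so $P'_\epsilon$ is empty. For $w'=\theta(s,1-s)$,

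$$d(y,1;w)=\tfrac12\theta(\eta_y-|s-y|).$$

Thus every subproblem other than that at $y^*$ is infeasible, and each cut removes $(y,1)$ for at most one $y$. If ties are broken against $y^*$, termination requires $r-1$ cuts, however they are chosen.

The factor $m$ can sometimes be reduced. Theorems 2.1 and 2.2 use only that $W$ is a compact convex set of dimension at most $m$ indexing valid cuts, with depths continuous and concave in $w$ and bounded by 2. Rule (R) also uses the net (7). Suppose that

$$f=f_1(x)+f_2(y),\qquad G=G_1(x)+By,\qquad y\in R^n,$$

with each of the four terms bounded componentwise by $1/2$. Replace $W$ by the set of triples $(w_0,B^Tw',\sigma)$ with $w\in W$ and

$$\max_{x\in X}\{w_0f_1(x)+w'\cdot G_1(x)\}\le\sigma\le1/2.$$

Give the triple $(w_0,\pi,\sigma)$ the depth $w_0(t-f_2(y))-\pi\cdot y-\sigma$. This family contains all the original cuts, has the required properties, and has dimension at most $n+2$. Using the uniform measure in its affine hull, we obtain Theorem 2.2 with $n+2$ in place of $m$, however many constraints the subproblem has.

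## 5. Appendix: Results Used from Convexity and Probability

Below, $W$ is a compact convex set of dimension $m\ge1$, and $c_m$ denotes a constant depending only on $m$.

**Theorem 5.1.** (Ref. 19). Let $A$ and $B$ be nonempty compact convex sets. Let $\phi$ be continuous on $A\times B$, convex in its first argument, and concave in its second. Then $\min_A\max_B\phi=\max_B\min_A\phi$.

**Theorem 5.2.** (*Weak Nets*, Ref. 20). Let $\mu$ be a probability measure on $W$, and let $0<\alpha\le1$. Some set of at most $c_m\alpha^{-(m+1)}$ points of $W$ meets every compact convex $C\subset W$ with $\mu(C)\ge\alpha$.

**Proof.** Ref. 20 proves this for all convex sets when $\mu$ is uniform on a finite set. Take such measures $\mu_j$ converging weakly to $\mu$, with nets $F_j\subset W$ for the parameter $\alpha/2$. Their sizes are bounded, so a subsequence converges to a set $F$ obeying the same bound. If $C$ missed $F$, some relatively open convex neighborhood $O$ of $C$ would miss $F_j$ for all large $j$ in the subsequence. This is impossible, because $\liminf\mu_j(O)\ge\mu(O)\ge\alpha$. ∎

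**Theorem 5.3.** (*Quantitative Helly Theorem*, Ref. 21). Every nonempty finite family of compact convex sets in $R^m$ has a subfamily of at most $2m$ members whose intersection has volume at most $c_m$ times that of the intersection of the whole family.

**Theorem 5.4.** (*Shallow-Cut Ellipsoid Method*, Ref. 22, Sections 3.3 and 4.6). Let $K$ be a closed convex subset of the standard $m$-simplex, given by an exact separation oracle, and let $0<\theta<1$. With $O_m(1+\log(1/\theta))$ oracle calls, one can find a nondegenerate ellipsoid $E\supset K$ such that $\operatorname{vol}E\le c_m\max\{\operatorname{vol}K,\theta\}$.

**Theorem 5.5.** (*Ville's Inequality*, Ref. 23). If $(M_k)$ is a nonnegative supermartingale with constant $M_0>0$, then $\Pr(\sup_kM_k>\lambda M_0)\le1/\lambda$ for every $\lambda\ge1$.
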